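# Voltage Regulation of a Supercapacitor Converter within Its Operating Limits: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morales, Cisneros, Ortega and Sanchez-Squella proposed a nonlinear controller for a two-stage bidirectional DC-DC converter connected to a supercapacitor. Their main result states that the output voltage converges to its setpoint, the intermediate voltage error obeys an explicit ultimate bound, and all signals are bounded. We give a short proof under their standing hypotheses: the load current is constant, one gain changes sign with the supercapacitor current, and the solution stays for all time within given voltage, current and duty-cycle limits. For the form of the controller that they analyze, a one-line sign argument replaces the Lyapunov analysis. One further lemma covers the dynamic realization with a free initial state and a time-varying gain, which the original argument does not reach. The hypothesis on the solution cannot be removed, and it can hold only when the load port supplies power.

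*Key words:* Nonlinear control; DC-DC converters; Supercapacitors; Ultimate boundedness.

## 1 Introduction

Supercapacitors absorb and return short bursts of power in vehicles and microgrids. Their voltage follows their state of charge, so they are connected through converters that can raise or lower the voltage and carry current in either direction. A Lyapunov-based design for a microgrid containing such a unit is given in [2], and the limits that a leaky store places on feedback are studied in [3].

For a boost stage followed by a buck stage, Morales, Cisneros, Ortega and Sanchez-Squella [1] designed a controller with two current loops. One of its gains, $\kappa_5$, changes sign with the supercapacitor current. Their main result is [1, Proposition 1], and we know of no proof other than theirs. It treats the output voltage by a change of coordinates, treats the intermediate voltage by a perturbed Lyapunov estimate, and then passes to a dynamic realization of the controller. The Lyapunov estimate needs $\kappa_5\ge0$, and the last passage needs a constant gain and a matched initial state. The proposition assumes neither.

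Our proof treats the sign rule as the source of the estimate. For the control law analyzed in [1], three identities suffice. The output error is a damped oscillator. A linear balance shows that the gain is negative again and again. The sign rule then bounds the intermediate voltage algebraically. For the dynamic realization, we combine the differentiated sign identity with Gronwall's inequality.

The controller and its two current-error equations come from [1]. The linear balance is the classical volt-second and charge balance [4, Ch. 2], applied to bounded rather than periodic signals. No result of [1] is invoked. As in [1], the conclusions concern solutions that respect the operating limits for all time.

Section 2 sets out the model, the controller and the hypotheses. Section 3 derives two linear relations, and Section 4 bounds the intermediate voltage. The main result is assembled in Section 5. Section 6 gives an example and the limits of the result, and Section 7 concludes.

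**Notation.** $|\cdot|$ is the Euclidean norm, and limits in $t$ are taken as $t\to\infty$. We use Gronwall's inequality in the following form: if $\xi$ is absolutely continuous and $|\dot\xi|\le K|\xi|+\eta$ almost everywhere on $[s,t]$, with constants $K,\eta\ge0$, then $|\xi(s)|\le e^{K(t-s)}\big(|\xi(t)|+(t-s)\eta\big)$.

## 2 System Model, Controller and Hypotheses

The averaged model is

$$
\begin{aligned}
L_1\dot x_1&=-R_1x_1+x_5-x_2u_1, &&\text{(1a)}\\
C_1\dot x_2&=-Gx_2+x_1u_1-x_3u_2, &&\text{(1b)}\\
L_2\dot x_3&=-R_2x_3-x_4+x_2u_2, &&\text{(1c)}\\
C_2\dot x_4&=x_3-I_L, &&\text{(1d)}\\
C_{sc}\dot x_5&=-G_{sc}x_5-x_1. &&\text{(1e)}
\end{aligned}
$$

Here $x_1,x_3$ are the inductor currents, $x_2,x_4,x_5$ are the intermediate, output and supercapacitor voltages, and $u_1,u_2$ are the duty cycles. The circuit parameters are positive and the load current $I_L\in\mathbb R$ is constant.

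Fix setpoints $x_2^\star,x_4^\star>0$ and gains $\kappa_1,\dots,\kappa_4>0$. Write $\tilde x_i:=x_i-x_i^\star$ for $i=2,4$, and $\tilde x_i:=x_i-x_i^{\tt ref}$ for $i=1,3$. The controller is

$$
\begin{aligned}
\dot x_3^{\tt ref}&=-\kappa_2\dot x_4-\kappa_3\tilde x_4, &&\text{(2a)}\\
x_2u_2&=x_4+R_2x_3^{\tt ref}+L_2\dot x_3^{\tt ref}-\kappa_1\tilde x_3, &&\text{(2b)}\\
x_2u_1&=x_5-R_1x_1^{\tt ref}-L_1\dot x_1^{\tt ref}+\kappa_4\tilde x_1, &&\text{(2c)}
\end{aligned}
$$

with either a static or a dynamic reference:

$$
\text{(S)}\quad x_1^{\tt ref}=-\kappa_5\tilde x_2,\qquad\qquad \text{(D)}\quad \dot x_1^{\tt ref}=-\kappa_5\dot x_2 .
$$

Substituting $\dot x_4$ from (1d) turns (2a)–(2b) into [1, eq. (4)]. Equation (2c) with (S) is [1, eq. (7)], the law analyzed there. Substituting $\dot x_2$ from (1b) and solving for $u_1$ turns (2c) with (D) into [1, eq. (12)], the law named in the proposition. The only difference is that the $\kappa_4$ term is printed with opposite signs in [1, eq. (7a)] and [1, eq. (12b)]. Remark 3 covers the second sign.

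**Assumption 1.** The signals $x,x_1^{\tt ref},x_3^{\tt ref}$ are locally absolutely continuous on $[0,\infty)$ and satisfy the closed-loop equations almost everywhere. For $i=1,2$ and all $t\ge0$,

$$
0<u_m\le u_i\le u_M\le1,\qquad x_i^{\min}\le x_i\le x_i^{\max},
$$

where $x_1^{\min}<0<x_1^{\max}$ and $x_2^{\min}>0$.

These limits are taken from Facts 1 and 2, item F2 and Proposition 1 of [1]. Section 6.2 shows that asking for $x_2^{\min}>0$, rather than just $x_2>0$, excludes no solution.

**Assumption 2.** The gain $\kappa_5(t)$ is measurable and, for some $\epsilon>0$ and all $t\ge0$,

$$
\kappa_5\ge\epsilon\ \ \text{ if }x_1\ge0,\qquad\qquad -\frac{G}{u_m}+\epsilon\le\kappa_5\le-\epsilon\ \ \text{ if }x_1<0. \tag{3}
$$

Since $x_2>0$, this follows from the conditions [1, eqs. (10), (11)]. They require $\kappa_5\ge-G/u_m+\epsilon$, together with

$$
\kappa_5\ge\frac{C_1x_2}{L_1x_1^{\max}}+\epsilon\ \ \text{ if }x_1\ge0,\qquad\qquad \kappa_5\le\frac{C_1x_2}{L_1x_1^{\min}}-\epsilon\ \ \text{ if }x_1<0 .
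$$

Both assumptions are in force throughout Sections 3–5.

## 3 Two Linear Relations

### 3.1 The tracking errors

**Lemma 1.** *The signals $x,x_1^{\tt ref},x_3^{\tt ref}$ and the power $p:=x_2u_2x_3$ are bounded. Moreover, $x_3\to I_L$, and $\tilde x_1,\dot{\tilde x}_1,\tilde x_4,\dot p$ tend to zero.*

**Proof.** Insert (2c) in (1a) and (2b) in (1c). Then differentiate (1d), using $x_3=x_3^{\tt ref}+\tilde x_3$ and (2a). This gives

$$
L_1\dot{\tilde x}_1=-(R_1+\kappa_4)\tilde x_1,\qquad
L_2\dot{\tilde x}_3=-(R_2+\kappa_1)\tilde x_3,\qquad
C_2\ddot{\tilde x}_4+\kappa_2\dot{\tilde x}_4+\kappa_3\tilde x_4=\dot{\tilde x}_3. \tag{4}
$$

Hence $\tilde x_1,\tilde x_3,\tilde x_4$ and all their derivatives decay exponentially. So $x_3=I_L+C_2\dot{\tilde x}_4$ and $x_2u_2=L_2\dot x_3+R_2x_3+x_4$ converge, and their derivatives tend to zero. Finally, $x_1,x_2$ are bounded by assumption, $x_5$ is bounded by (1e), and each reference is a state minus an error. ∎

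### 3.2 The supercapacitor must be recharged

**Lemma 2.** *There are $\delta,T>0$ such that every closed time interval of length $T$ contains an instant with $x_1\le-\delta$.*

**Proof.** The signal $\Lambda:=G_{sc}L_1x_1+C_{sc}x_5$ is bounded, and (1a), (1e) give

$$
\dot\Lambda=-(1+G_{sc}R_1)x_1-G_{sc}x_2u_1 .
$$

Define $\delta$ by $2(1+G_{sc}R_1)\delta=G_{sc}x_2^{\min}u_m$. While $x_1>-\delta$ we have $\dot\Lambda\le-\delta$, so any $T>2\sup|\Lambda|/\delta$ will do. ∎

## 4 Analysis of the Intermediate Voltage

### 4.1 The static reference

**Lemma 3.** *With* (S), $\ \limsup|\tilde x_2|\le x_2^\star$.

**Proof.** By (3), $x_1/\kappa_5\ge0$ and $|\kappa_5|\ge\epsilon$. Since $x_2>0$ and $\tilde x_1=x_1+\kappa_5\tilde x_2$,

$$
-x_2^\star<\tilde x_2=\frac{\tilde x_1}{\kappa_5}-\frac{x_1}{\kappa_5}\le\frac{|\tilde x_1|}{\epsilon}\to0. \qquad ∎
$$

**Remark 1.** This line replaces the Lyapunov estimate of [1]. That estimate uses $\kappa_5u_1\ge\kappa_5u_m$, which fails when $\kappa_5<0$ and $u_1>u_m$. By Lemma 2, negative gains recur along every solution under consideration. During a discharge phase, the identity above also gives $|\tilde x_2|\le(|\tilde x_1|+x_1^{\max})/\kappa_5$.

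**Remark 2.** One may let the reference (S) jump, with $\kappa_5$ taking two values and switching at isolated zeros of $x_1$, and impose (2c) between the switches. Then $\tilde x_1/\kappa_5=\tilde x_2+x_1/\kappa_5$ is continuous at the switches and obeys the first equation of (4) between them. Thus $\tilde x_1$ still decays exponentially, and the proof is unchanged.

### 4.2 The dynamic realization

The references (S) and (D) agree when $\kappa_5$ is constant and the initial states match. The next lemma is needed only because (D) also allows the other cases.

**Lemma 4.** *With* (D), *$x_1(t)<0$ for all large $t$, and $\limsup|\tilde x_2|\le\max\{x_2^\star,\,|I_L|/G\}$.*

**Proof.** Let $q:=Gx_2+p/x_2$, a locally absolutely continuous signal. By (1b) and (D),

$$
C_1\dot x_2=x_1u_1-q,\qquad
\dot x_1=-\kappa_5\dot x_2+\dot{\tilde x}_1,\qquad
\dot q=\Big(G-\frac{p}{x_2^2}\Big)\dot x_2+\frac{\dot p}{x_2}. \tag{5}
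$$

Suppose that $x_1\ge0$ at arbitrarily late times. Choose an instant after time $n$ with $x_1\le-\delta$. Let $t_n$ be the next zero of $x_1$, and let $s_n$ be the last instant before $t_n$ with $x_1\le-\delta$. Then $s_n\ge n$, $x_1<0$ on $[s_n,t_n)$, and $t_n-s_n\le T$ by Lemma 2.

We first show that $q(t_n)\to0$. Since $x_1$ and $\kappa_5$ have the same sign, and $\dot x_1=0$ almost everywhere on $\{x_1=0\}$, (5) gives

$$
\frac{d}{dt}|x_1|=|\kappa_5|\left(\frac{q-x_1u_1}{C_1}+\frac{\dot{\tilde x}_1}{\kappa_5}\right)\quad\text{a.e.}
$$

If $|q(t_n)|>C_1|\dot{\tilde x}_1(t_n)|/\epsilon$, the bracket has the sign of $q(t_n)$ near $t_n$. Then $|x_1|$ is strictly monotone in a neighborhood of one of its zeros, which is impossible. Hence $|q(t_n)|\le C_1|\dot{\tilde x}_1(t_n)|/\epsilon\to0$.

On $[s_n,t_n)$, (3) gives $|\kappa_5|\le G/u_m$. So by (5) and Lemma 1, $\xi:=(x_1,q)$ satisfies $|\dot\xi|\le K|\xi|+\eta_n$ there, with $K$ independent of $n$ and $\eta_n\to0$. Gronwall's inequality yields the contradiction

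$$
\delta\le|\xi(s_n)|\le e^{KT}\big(|q(t_n)|+T\eta_n\big)\to0 .
$$

Thus $x_1<0$ from some time on. After that time (1b) gives $C_1\dot x_2\le-Gx_2+|x_3|$, so $\limsup x_2\le|I_L|/G$. It remains to note that $|\tilde x_2|\le\max\{x_2^\star,x_2\}$. ∎

## 5 Result for the Overall System

As in [1, eq. (9)], let $\Phi_M$ be any upper bound of $|\tilde x_1|+|x_3|+Gx_2^\star$. A finite one exists by Lemma 1. The bound asserted in [1] depends on time through the gain, so we write it as

$$
B(t):=\frac{\Phi_M}{G+\kappa_5(t)u_m}.
$$

**Proposition 1.** *Consider* (1) *in closed loop with* (2) *and either* (S) *or* (D). *Every solution that satisfies Assumptions 1 and 2 has the following properties.*

- **P1** $\ \tilde x_4(t)\to0$.
- **P2** $\ \limsup|\tilde x_2(t)|\le\Phi_M/G<\limsup B(t)$. *With* (D), *the law of* [1, Proposition 1], *moreover $|\tilde x_2(t)|\le B(t)$ for all large $t$.*
- **P3** *These conclusions need no further restriction on the initial state of the plant or of the controller.*
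- **P4** *The plant state, the controller state and the inputs are bounded.*

**Proof.** P1 and P4 follow from Lemma 1 and the limits on $u_1,u_2$. Since $x_3\to I_L$, we have $\Phi_M\ge|I_L|+Gx_2^\star$. Lemmata 3 and 4, together with (3), therefore give

$$
\limsup|\tilde x_2|\le\frac{\Phi_M}{G}<\frac{\Phi_M}{G-\epsilon u_m}\le B(t)\qquad\text{for every $t$ with }x_1(t)<0 .
$$

By Lemma 2 there are arbitrarily large such $t$. With (D), all large $t$ qualify, by Lemma 4. This proves P2. No step restricted the initial state, which gives P3. ∎

**Remark 3.** With (D), the proposition also holds for the sign printed in [1, eq. (12b)], that is, with $-\kappa_4\tilde x_1$ in (2c). The first equation of (4) becomes $L_1\dot{\tilde x}_1=(\kappa_4-R_1)\tilde x_1$, while the bounds on $x$ and Lemma 2 are unaffected. On the open unbounded set of times where $x_1<0$, the signal $\dot{\tilde x}_1=\dot x_1+\kappa_5\dot x_2$ is bounded, by (1) and (3). So $\tilde x_1$ cannot grow exponentially, and it either decays or is constant. In both cases $\tilde x_1$ is bounded and $\dot{\tilde x}_1\to0$, which is all that the proof for (D) uses.

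## 6 An Example and the Limits of the Result

### 6.1 An example

Set all circuit parameters equal to $1$, and take $I_L=-9$, $x_4^\star=11$, $u_m=\tfrac14$, $u_M=1$, $x_1^{\min}=-8$ and $\epsilon=\tfrac12$. Then

$$
x=(-1,\,4,\,-9,\,11,\,1),\qquad x_1^{\tt ref}=-1,\qquad x_3^{\tt ref}=-9,\qquad u_1=u_2=\tfrac12,\qquad\kappa_5=-1
$$

is a constant solution of (1), (2) and (D). It satisfies both assumptions and the gain conditions of [1]. For $x_2^\star=5$ it also satisfies (S). The hypotheses are therefore consistent.

With (D), the setpoint $x_2^\star$ does not appear in the closed-loop equations, and this solution has $|\tilde x_2|=|x_2^\star-4|$ for every $x_2^\star$. So $x_2^\star$ in Lemma 4 cannot be replaced by a smaller multiple of itself. In particular, P2 does not deliver the arbitrarily small error listed as objective O2 in [1], and we do not claim it.

### 6.2 The operating limits

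Suppose that Assumption 1 holds with only $x_2>0$ in place of $x_2^{\min}>0$. Lemma 1 still applies, and gives $x_2u_2\to v:=x_4^\star+R_2I_L\ge0$ and $p\to vI_L$. The energy $H:=\tfrac12(L_1x_1^2+C_1x_2^2+C_{sc}x_5^2)$ satisfies

$$
\dot H=-R_1x_1^2-Gx_2^2-G_{sc}x_5^2-p. \tag{6}
$$

If $v=0$, then $I_L<0$ and (6) gives $H\to0$. By (1b), $\liminf C_1\dot x_2\ge u_m|I_L|>0$, which contradicts $x_2\to0$. Hence $v>0$ and $\liminf x_2\ge v$. So $x_2$ automatically has a positive lower bound, as stated in Section 2.

If $I_L\ge0$, then (6) gives $\limsup\dot H\le-Gv^2<0$, which is impossible because $H\ge0$. Thus Assumption 1 can hold only when $I_L<0$. A power balance is used in [1] to rule out equilibria for $I_L>0$, and here it rules out every solution that respects the limits forever.

Consequently, the claim "for all initial conditions" in [1] cannot mean that every initial state generates such a solution. That statement is false. P3 refers to all solutions that satisfy the standing hypotheses, which the proof in [1] also assumes for all time.

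## 7 Concluding Remarks and Future Research

For a constant load, a gain obeying the sign rule, and solutions that remain within the operating limits, the main result of [1] follows from two linear relations and a sign identity. One application of Gronwall's inequality extends the proof to the dynamic realization with an arbitrary initial state and a time-varying gain.

Two questions remain. The first is to describe, for $I_L<0$, the initial states whose solutions respect the limits. The second is to bound from below, for $I_L\ge0$, the time during which they are respected.

## References

[1] F. Morales, R. Cisneros, R. Ortega and A. Sanchez-Squella. Nonlinear voltage regulation of an auxiliary energy storage of a multiport interconnection. arXiv:2403.19901, 2024.

[2] A. Iovine, S. B. Siad, G. Damm, E. De Santis and M. D. Di Benedetto. Nonlinear control of a DC microgrid for the integration of photovoltaic panels. arXiv:1608.00844, 2016.

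[3] C. H. Ligeikis and J. T. Scruggs. On the feasibility of self-powered linear feedback control. arXiv:2212.05676, 2022.

[4] R. W. Erickson and D. Maksimović. *Fundamentals of Power Electronics*, 3rd edition. Springer, 2020.
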